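# The order of an inverse-free Jarratt-type approximation when the derivative is Lipschitz and directionally differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse-free Jarratt-type approximation has order four for smooth operators, but only order two is guaranteed when the first derivative is merely Lipschitz. We consider a simple solution in a Banach space at which this Lipschitz derivative has one-sided directional derivatives. For each $p\in(2,4]$ we give an explicit condition that is necessary and sufficient for one step to reduce every small error $\varepsilon$ to $O(\varepsilon^p)$. It follows that, at simple solutions of equations with a Lipschitz derivative, the order exceeds two for semialgebraic operators. It is at least four for piecewise $C^4$ operators, even where the second derivative does not exist.

*Keywords:* Nonlinear equations in Banach spaces; Fourth-order method; Order of convergence; Directional derivative

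*AMS classification:* 65J15

## 1. Introduction

A multipoint method spends extra evaluations to gain order, and that order is usually derived from a Taylor expansion. If the operator lacks the derivatives used in the expansion, it is not clear what the extra evaluations achieve.

Let $X,Y$ be real Banach spaces, $\Omega\subset X$ open and $F:\Omega\to Y$ Fréchet differentiable. To solve $F(x)=0$, Argyros et al. [1] introduced the following variant $x_{n+1}=\Phi(x_n)$ of Jarratt's method [9]:

$$
\begin{aligned}
y&=x-F'(x)^{-1}F(x),\qquad z=x+\tfrac23(y-x),\\
H&=F'(x)^{-1}[F'(z)-F'(x)],\\
\Phi(x)&=y-\tfrac34H\big[I-\tfrac32H\big](y-x).
\end{aligned}\tag{1}
$$

They obtained order four when $F'''$ is Lipschitz. Ezquerro and Hernández [7] proved semilocal convergence, with R-order at least two, under the single regularity condition

$$\|F'(x)-F'(x')\|\le K\|x-x'\|.\tag{2}$$

Further semilocal results are in [6], and convergence balls under Hölder conditions on $F'$ are in [2]. All these conditions are sufficient ones. As far as we know, orders above two have been published for (1) only under hypotheses on $F''$ or on higher derivatives.

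For Newton's method, much more is known about the loss of a derivative. Quadratic convergence survives for piecewise smooth maps [10] and for strongly semismooth maps [12], and locally Lipschitz semialgebraic maps are semismooth [4]. Newton's method at singular solutions of equations with a semismooth derivative is studied in [11].

In this note we ask which property of $F$ at a given solution determines the order of (1) between two and four. A solution $x^*$ is *simple* if $F'(x^*)$ has a bounded inverse. We say that (1) has *order $p$ at $x^*$* if

$$\|\Phi(x)-x^*\|\le C\|x-x^*\|^p\quad\text{for all $x$ near }x^*.\tag{3}$$

Thus order $p$ means order at least $p$ in the worst case, and a particular orbit may be faster. Besides (2), we assume only that the limit

$$L(v)=\lim_{t\downarrow0}\frac{F'(x^*+tv)-F'(x^*)}{t}\tag{4}$$

exists in operator norm for each $v\in X$. It need not be linear in $v$ or uniform in $v$.

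Theorem 2.1 characterizes (3) for every $p\in(2,4]$. Necessity is the harder half, because the two Jacobians in (1) could conceal irregularities of $F$ by cancellation. We reduce it to a neutral delay equation, which we control with an energy functional, a classical tool for such equations (see [8] for their theory). Section 3 applies the theorem to the example of [7] and to three classes of operators that need not be twice differentiable.

The closed ball with centre $x$ and radius $r$ is written $\overline{B(x,r)}$.

## 2. An order theorem

**Theorem 2.1.** *Let $x^*$ be a simple solution of $F(x)=0$. Suppose that (2) holds near $x^*$ and that the limits (4) exist. Define*

$$
\begin{aligned}
Q(v)&=\tfrac12L(v)v, & U(v)&=F(x^*+v)-F'(x^*)v-Q(v),\\
R(v)&=F'(x^*+v)-F'(x^*)-L(v), & V_0(v)&=R(v)v-3U(v),
\end{aligned}
$$

$$V(v)=V_0(v)-3R(v)F'(x^*)^{-1}Q(v).$$

*For $2<p\le4$, method (1) has order $p$ at $x^*$ if and only if*

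$$V(v)=O(\|v\|^p)\quad\text{as }v\to0.$$

*If $p<4$, then $V$ may be replaced by $V_0$.*

The function $V_0$ measures the failure of Euler's identity of degree three for $U$. It depends only on the restrictions of $F$ to half-lines issuing from $x^*$. For a smooth scalar function $x+c_2x^2+c_3x^3+\cdots$ we have $V(v)/9=(c_4/9-c_2c_3)v^4+O(v^5)$, which contains two of the three terms of Jarratt's error constant.

We first fix notation. Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, we may assume that $Y=X$, $x^*=0$ and $F'(0)=I$. Choose $\rho\le1$ so that (2) holds on $\overline{B(0,\rho)}$ and $K\rho\le1/10$. From now on $x$ lies in this ball, $\varepsilon=\|x\|$, and all $O$-estimates are uniform on the ball. We have $y(x)=O(\varepsilon^2)$, $z(x)=x/3+2y(x)/3$ and $\|z(x)\|\le\varepsilon/2$.

The map $L$ is positively homogeneous and $K$-Lipschitz. By dominated convergence, $t^{-2}(F(tx)-tx)\to Q(x)$ as $t\downarrow0$. Passing to the limit in Taylor's inequality for these rescaled maps gives $Q'=L$. Hence $U'=R$, and $R$ is $2K$-Lipschitz with $R(0)=0$. Moreover,

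$$\frac{d}{dt}\big(t^{-3}U(tx)\big)=t^{-4}V_0(tx),\tag{5}$$

$$V(tv)=o(t^2)\quad(t\downarrow0)\quad\text{for each fixed }v.\tag{6}$$

Put

$$T(x)=R(x)Q(x),\qquad J(x)=\int_{1/3}^1V(tx)\,t^{-4}\,dt,$$

so that $V=V_0-3T$. On $\overline{B(0,\varepsilon)}$, the maps $y$ and $V$ have Lipschitz constant $O(\varepsilon)$, and $T$ has Lipschitz constant $O(\varepsilon^2)$.

For $1\le\omega\le2$ define

$$S_\omega=1+\sup_{0<\|x\|\le\rho,\ 1/3\le t\le1}\left(\frac{\|R(tx)-t^2R(x)\|}{\|x\|^{\omega}}+\frac{\|R(x)x\|}{\|x\|^{1+\omega}}\right).$$

Then $S_1<\infty$. When $S_\omega<\infty$, the symbol $\equiv$ denotes equality up to $O(S_\omega\varepsilon^{2+\omega})$, with a constant independent of $\omega$. In particular,

$$T(tx)\equiv t^4T(x)\quad(1/3\le t\le1).\tag{7}$$

**Lemma 2.2.** *If $S_\omega<\infty$, then*

$$4F'(x)\Phi(x)\equiv V(x)+9V(z(x))-J(x),\tag{8}$$

$$\int_{1/3}^1V(z(tx))\,t^{-4}\,dt\equiv J(x/3).\tag{9}$$

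**Proof.** Write $S=S_\omega$, $E=F'-I$ and $d=y-x=3y-3z$. Where no argument is shown, $L,Q,R,T,U$ are evaluated at $x$.

Both $Rx$ and $U=\int_0^1R(tx)x\,dt$ are $O(S\varepsilon^{1+\omega})$. Since $F'(x)y=Q+Rx-U$ and $Lx=2Q$, we obtain successively

$$y=Q+O(S\varepsilon^{1+\omega}),\qquad E(z)=\tfrac13L+\tfrac19R+O(S\varepsilon^\omega),\qquad Hd=\tfrac43Q+O(S\varepsilon^{1+\omega}).$$

Also $E(x)=L+R$, and both $E(x)$ and $E(z)$ are $O(\varepsilon)$. Therefore

$$
\begin{aligned}
E(x)d&\equiv LQ+T-E(x)x,\\
E(z)d&\equiv LQ+\tfrac13T-3E(z)z,\\
(E(z)-E(x))Hd&\equiv-\tfrac89LQ-\tfrac{32}{27}T.
\end{aligned}
$$

By (1),

$$F'(x)\Phi(x)=E(x)x-Q-U-\tfrac34(E(z)-E(x))d+\tfrac98(E(z)-E(x))Hd.$$

Substitution gives

$$4F'(x)\Phi(x)\equiv E(x)x-4Q-4U+9E(z)z-4LQ-\tfrac{10}3T.$$

Now use $E(\xi)\xi=2Q(\xi)+V_0(\xi)+3U(\xi)$ at $\xi=x$ and $\xi=z$, together with the first-order expansions about $x/3$,

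$$Q(z)\equiv\tfrac19Q+\tfrac29LQ,\qquad U(z)\equiv U(x/3)+\tfrac2{27}T.$$

We find

$$4F'(x)\Phi(x)\equiv V_0(x)+9V_0(z)-U+27U(x/3)-\tfrac43T.$$

By (5) and (7), $J(x)\equiv U-27U(x/3)-2T$. Moreover $T(z)\equiv T(x/3)\equiv T/81$. This proves (8).

For (9), write $z_t=z(tx)=t(x/3+\zeta_t)$ for $1/3\le t\le1$, where $\zeta_t=2y(tx)/(3t)$. The curve $\zeta_t$ has size and Lipschitz constant $O(\varepsilon^2)$. The chain rule for Riemann–Stieltjes integrals gives

$$\int_{1/3}^1V_0(z_t)t^{-4}\,dt=\big[t^{-3}U(z_t)\big]_{1/3}^1-\int_{1/3}^1t^{-2}R(z_t)\,d\zeta_t.$$

Here

$$t^{-2}R(z_t)=\tfrac19R+O(S\varepsilon^\omega),\qquad t^{-3}U(z_t)\equiv t^{-3}U(tx/3)+\tfrac19R\zeta_t.$$

The two contributions $\tfrac19R(\zeta_1-\zeta_{1/3})$ cancel. By (5), what remains is $\int_{1/3}^1V_0(tx/3)t^{-4}dt$. Finally $T(z_t)-T(tx/3)=O(\varepsilon^4)$, and (9) follows. □

**Lemma 2.3.** *Let $\ell=\ln3$ and $\gamma\ge\gamma_0>0$. Let $w:(-\infty,s_0]\to\mathbb R$ be continuous and tend to zero at $-\infty$. Suppose that*

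$$h(s)=w(s)+w(s-\ell)-\int_0^\ell e^uw(s-u)\,du$$

*satisfies $|h(s)|\le Me^{\gamma s}$. Then $|w(s)|\le CMe^{\gamma s}$, where $C$ depends only on $\gamma_0$.*

**Proof.** Put $a=w(s)$, $b=w(s-\ell)$ and

$$P=\int_0^\ell e^uw(s-u)\,du,\qquad Z=\int_0^\ell\big(e^{-u}-\tfrac13e^u\big)w(s-u)\,du,$$

$$\Lambda^2=\int_0^\ell w(s-u)^2\,du,\qquad \mathcal E=\Lambda^2-\tfrac14P^2.$$

These functions of $s$ tend to zero at $-\infty$. Differentiating and using $a+b=P+h$, we get

$$P'=2(a-b)-h,\qquad Z'=-Z+\tfrac23h,\qquad\mathcal E'=h\big(a-b+\tfrac12P\big).$$

The second equation gives $|Z(s)|\le Me^{\gamma s}$.

Let $\Lambda_*(s)=\sup_{\sigma\le s}\Lambda(\sigma)$, which is finite. On each interval $[s-(k+1)\ell,s-k\ell]$, $k\ge0$, the integral of $|a|+|b|+|P|$ is at most $C\Lambda_*(s)$. Summing over $k$ in the third equation yields $\mathcal E(s)\le CMe^{\gamma s}\Lambda_*(s)$.

The function $e^u$ has squared norm $4$ in $L^2(0,\ell)$. Hence

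$$w(s-u)=\tfrac14Pe^u+w^\perp(u),\qquad\|w^\perp\|^2=\mathcal E,$$

and so $Z=\tfrac14(\ell-\tfrac43)P+O(\mathcal E^{1/2})$. Since $\ell\ne4/3$, it follows that $\Lambda^2\le C(\mathcal E+Z^2)$. Consequently

$$\Lambda_*(s)^2\le C\big(Me^{\gamma s}\Lambda_*(s)+M^2e^{2\gamma s}\big),$$

and $\Lambda_*(s)\le CMe^{\gamma s}$.

We conclude that $|w(s)+w(s-\ell)|=|P+h|\le CMe^{\gamma s}$. Summing this relation with alternating signs at $s,s-\ell,s-2\ell,\dots$ completes the proof. □

The condition at $-\infty$ is essential. The equation $h=0$ has the undamped solutions $\cos\tau s$ with $\tan(\tau\ell/2)=\tau/2$, and hypothesis (4) serves to exclude them.

**Lemma 2.4.** *Suppose that (1) has order $p>2$ and that $S_\omega<\infty$. Put $q=\min\{p,2+\omega\}$. Then $\|V(x)\|\le CS_\omega\varepsilon^q$, with $C$ independent of $\omega$.*

**Proof.** By (8),

$$V(x)+9V(z(x))-J(x)=O(S_\omega\varepsilon^q).\tag{10}$$

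Replace $x$ by $tx$, multiply by $t^{-4}$ and integrate over $[1/3,1]$. By (9),

$$J(x)+9J(x/3)-\int_{1/3}^1J(tx)t^{-4}\,dt=O(S_\omega\varepsilon^q).$$

Take a unit vector $v$ and a functional $\lambda$ of norm one. The function $w(s)=e^{-2s}\lambda(J(e^sv))$, $s\le\ln\rho$, tends to zero at $-\infty$ by (6). It satisfies Lemma 2.3 with $M=CS_\omega$ and $\gamma=q-2\ge\min\{p,3\}-2$. The constants do not depend on $v$ or $\lambda$, so $J(x)=O(S_\omega\varepsilon^q)$. Then (10) becomes

$$V(x)+9V(z(x))=O(S_\omega\varepsilon^q).$$

Define $\xi_0=x$ and $\xi_{k+1}=z(\xi_k)$. Since $\|z(\xi)\|\le\|\xi\|/2$ and $z(\xi)=\xi/3+O(\|\xi\|^2)$, we have $\|\xi_k\|\le C3^{-k}\varepsilon$, and $3^k\xi_k$ converges to some vector $\xi_\infty$. The Lipschitz bound for $V$ and (6) give, for large $k$,

$$9^kV(\xi_k)=9^kV(3^{-k}\xi_\infty)+O(\|3^k\xi_k-\xi_\infty\|)\longrightarrow0.$$

Therefore

$$V(x)=\sum_{k\ge0}(-9)^k\big(V(\xi_k)+9V(\xi_{k+1})\big)=O\Big(S_\omega\varepsilon^q\sum_{k\ge0}3^{(2-q)k}\Big).\qquad\square$$

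It remains to bound $S_\omega$. The next lemma combines Landau's interpolation inequality with the summation over scales used for Marchaud's inequality (see [5]).

**Lemma 2.5.** *Let $k\in\{3,4\}$, $2\le q<2(k-1)$ and $M\ge1$. Let $G$ have a $K_1$-Lipschitz derivative on $\overline{B(0,\rho)}$, with $G'(0)=0$ and*

$$\|G(x)-3^kG(x/3)\|\le M\varepsilon^q.$$

*Then $\|G'(x)\|\le CM^{1/2}\varepsilon^{q/2}$, where $C$ depends only on $K_1$, $\rho$ and a positive lower bound for $2(k-1)-q$.*

**Proof.** The assertion is immediate for $\varepsilon>\rho/2$, so let $0<\varepsilon\le\rho/2$. Put $\tilde G(x)=G(x)-3^kG(x/3)$ and $\tau=M^{1/2}\varepsilon^{q/2}$.

If $\tau\ge\varepsilon$, then $\|\tilde G'(x)\|\le C\varepsilon\le C\tau$. Otherwise, Taylor's inequality with increments of length $\tau$ gives

$$\tau\|\tilde G'(x)\|\le M(2\varepsilon)^q+M\varepsilon^q+C\tau^2\le C\tau^2.$$

In both cases $\|\tilde G'(x)\|\le CM^{1/2}\varepsilon^{q/2}$.

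Choose $n$ with $3^n\varepsilon\le\rho/2<3^{n+1}\varepsilon$. From $\tilde G'(x)=G'(x)-3^{k-1}G'(x/3)$ we obtain

$$G'(x)=3^{-n(k-1)}G'(3^nx)-\sum_{j=1}^n3^{-j(k-1)}\tilde G'(3^jx).$$

The first term is $O(\varepsilon^{k-1})$. The sum is $O(M^{1/2}\varepsilon^{q/2})$ because $q/2<k-1$. □

**Lemma 2.6.** (i) *Let $2<q<4$. If either $V$ or $V_0$ is $O(\varepsilon^q)$, then so is the other. In that case $R=O(\varepsilon^{q/2})$ and $S_{q/2}<\infty$.*

(ii) *Suppose that $V=O(\varepsilon^q)$ for every $q<4$. Suppose also that $\|V(x)\|\le C_0S_\omega\varepsilon^{2+\omega}$ for all $\omega\in[1,2)$, with $C_0$ independent of $\omega$. Then $S_2<\infty$.*

**Proof.** (i) If $V_0=O(\varepsilon^q)$, then (5) gives $U(x)-27U(x/3)=O(\varepsilon^q)$. Lemma 2.5 with $k=3$ yields $R=O(\varepsilon^{q/2})$. Hence $S_{q/2}<\infty$ and $T=O(\varepsilon^{2+q/2})=O(\varepsilon^q)$, so $V=O(\varepsilon^q)$.

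Now let $V=O(\varepsilon^q)$. If $R=O(\varepsilon^\nu)$, then $V_0=O(\varepsilon^{\min\{q,2+\nu\}})$. By the first part, $\nu$ can be replaced by $\min\{q/2,1+\nu/2\}$. Starting from $\nu=1$, we reach $\nu=q/2$ in finitely many steps, and then $V_0=O(\varepsilon^q)$.

(ii) By (i), $S_\omega<\infty$ for every $\omega<2$, and $V_0=O(\varepsilon^{7/2})$. For unit vectors $v$, the derivative of $t^{-3}U(tv)$ is therefore $O(t^{-1/2})$ by (5). Integrating down from $t=\rho$ gives $U=O(\varepsilon^3)$, and hence $R(x)x=V_0+3U=O(\varepsilon^3)$. So the second quotient in $S_\omega$ is bounded independently of $\omega$.

Fix $t\in[1/3,1]$ and put $G(x)=U(x)-t^{-3}U(tx)$. By (5), (7) and the hypothesis,

$$G(x)=\int_t^1V_0(\sigma x)\sigma^{-4}\,d\sigma\equiv3(1-t)T(x).$$

Using (7) again, $G(x)-81G(x/3)\equiv0$. Lemma 2.5 with $k=4$ and $q=2+\omega$ now gives

$$\|R(x)-t^{-2}R(tx)\|=\|G'(x)\|\le CS_\omega^{1/2}\varepsilon^{1+\omega/2}\le CS_\omega^{1/2}\varepsilon^\omega,$$

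with $C$ independent of $t$ and $\omega$. Thus $S_\omega\le CS_\omega^{1/2}$, so $S_\omega$ is bounded on $[1,2)$. Letting $\omega\uparrow2$ for each fixed $x$ and $t$ proves the claim. □

**Proof of Theorem 2.1.** Suppose that $V=O(\varepsilon^p)$. Then $S_{p/2}<\infty$, by Lemma 2.6(i) if $p<4$ and by Lemma 2.6(ii) if $p=4$. Since $2+p/2\ge p$, formula (8) with $\omega=p/2$ gives $\Phi(x)=O(\varepsilon^p)$.

Conversely, suppose that (1) has order $p$. Lemma 2.4 with $\omega=1$ gives $V=O(\varepsilon^{\min\{p,3\}})$. Whenever $V=O(\varepsilon^q)$ with $2<q<4$, Lemmas 2.6(i) and 2.4 improve the exponent to $\min\{p,2+q/2\}$. If $p<4$, we reach $p$ in finitely many steps.

If $p=4$, we reach every exponent below four, and Lemma 2.4 supplies the remaining hypothesis of Lemma 2.6(ii). Hence $S_2<\infty$, and Lemma 2.4 with $\omega=2$ gives $V=O(\varepsilon^4)$.

The last assertion of the theorem is contained in Lemma 2.6(i). □

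The theorem holds equally for Jarratt's original step $y-\tfrac34H[I+\tfrac32H]^{-1}(y-x)$, which differs from $\Phi(x)$ by $O(\|x-x^*\|^4)$.

It also sharpens the rate in [7, Theorem 2.1], which we recall. Let $\Omega$ be convex, let (2) hold on $\Omega$, and let $\|F'(x_0)^{-1}\|\le a$ and $\|y(x_0)-x_0\|\le b$. Put

$$a_0=abK,\qquad b_0=a_0\big(1+\tfrac12a_0(1+a_0)\big),$$

$$M_0=\frac{a_0(8+8a_0+5a_0^2+2a_0^3+a_0^4)}{8(1-b_0)},\qquad r=\frac{1+\frac12a_0(1+a_0)}{1-M_0}\,\|y(x_0)-x_0\|.$$

If $a_0<0.300637\ldots$, so that $0\le M_0<1-b_0$, and if $\overline{B(x_0,r)}\subset\Omega$, then $x_n$ converges to a solution $x^*\in\overline{B(x_0,r)}$.

**Corollary 2.7.** *Under these hypotheses $x^*$ is simple. If the limits (4) exist and $V(v)=O(\|v\|^p)$ with $2<p\le4$, then $\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^p$ for all large $n$.*

**Proof.** We have $aKr\le b_0/(1-M_0)<1$, so $F'(x^*)$ is invertible by the Banach lemma. Now apply Theorem 2.1. □

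## 3. Examples

Throughout this section $x^*$ is a simple solution and (2) holds near it.

**Example 3.1 (the system of [7]).** Let

$$F(\xi,\eta)=\big(\xi^3\ln\xi^2+2\eta-\tfrac1{16},\ \xi(\eta-2)\big),\qquad x^*=(0,\tfrac1{32}).$$

For $v=(v_1,v_2)$ we have $Q(v)=(0,v_1v_2)$ and $U(v)=(v_1^3\ln v_1^2,0)$. Hence $V_0(v)=(2v_1^3,0)$. The method has order three at $x^*$, with no logarithmic loss, and it has no higher order.

**Example 3.2 (semialgebraic systems).** Let $X=Y=\mathbb R^m$ be Euclidean and let $F$ be semialgebraic. We use the fact that a semialgebraic function on $(0,\delta)$ either vanishes near $0$ or is asymptotic there to $ct^\sigma$, with $c\neq0$ and $\sigma$ rational [3].

Applied to the bounded quotients in (4), this shows that the limits exist. By the Tarski–Seidenberg theorem, $\mu(t)=\max_{\|v\|=t}\|V(v)\|$ is semialgebraic. The maps $v\mapsto t^{-2}V(tv)$ are equi-Lipschitz on the unit sphere and tend to zero pointwise by (6), so $\mu(t)=o(t^2)$.

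Hence either $\mu$ vanishes near $0$, in which case we put $\sigma=\infty$, or $\mu(t)\sim ct^\sigma$ with $\sigma>2$ rational. By Theorem 2.1, *the order of (1) is exactly $\sigma$ if $\sigma<4$, and at least four otherwise.* In particular it always exceeds two. The functions $x+\max\{x,0\}^\sigma$ with rational $\sigma$ show that it can be arbitrarily close to two.

For the last two examples, suppose that, uniformly over unit vectors $v$ and for $t\downarrow0$,

$$
\begin{aligned}
F'(x^*+tv)&=F'(x^*)+tL(v)+O(t^2),\\
F'(x^*+tv)v&=F'(x^*)v+2tQ(v)+3t^2B(v)+O(t^3),
\end{aligned}\tag{11}
$$

for some vectors $B(v)$. Then $R(tv)=O(t^2)$ and $U(tv)=t^3B(v)+O(t^4)$. It follows that $V(tv)=O(t^4)$, so (1) has order four.

**Example 3.3 (piecewise smooth operators).** Suppose that $F(x)\in\{F_1(x),\dots,F_m(x)\}$ near $x^*=0$, where the $F_i$ are of class $C^4$. Nothing is assumed about the sets on which the pieces change. *Then (1) has order four.*

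As is usual for such maps [13], let $A_i$ be the closure of the interior of $\{F=F_i\}$. These sets cover a neighbourhood of $0$, and $F=F_i$, $F'=F_i'$ on $A_i$. After shrinking the neighbourhood and discarding indices, we may assume that every $A_i$ contains $0$.

Let $v$ be a unit vector, and suppose that $\tau v\in A_i\cap A_j$ with $0<\tau\le\varepsilon$. The difference $D=F_i-F_j$ vanishes together with $D'$ at $0$ and at $\tau v$. Linear interpolation gives $D'(\varepsilon v)=O(\varepsilon^2)$. For any functional $\lambda$, the derivative of $t\mapsto\lambda(D(tv))$ has three zeros in $[0,\tau]$ by Rolle's theorem, so quadratic interpolation gives $D'(\varepsilon v)v=O(\varepsilon^3)$.

The interval $(0,\varepsilon]$ is connected and is covered by the finitely many relatively closed sets $\{t:tv\in A_i\}$. Any two nonempty ones are therefore joined by a chain of at most $m-1$ intersections. Choose $j=j(v)$ such that $tv\in A_j$ for arbitrarily small $t>0$. Adding the estimates along a chain, we obtain

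$$F'(\varepsilon v)=F_j'(\varepsilon v)+O(\varepsilon^2),\qquad F'(\varepsilon v)v=F_j'(\varepsilon v)v+O(\varepsilon^3),$$

uniformly in $v$. Taylor's formula for $F_j$ now gives (11).

For instance, (1) has order four at the origin for

$$F(\xi,\eta)=\big(\xi+\max\{\eta-\xi^2,0\}^2,\ \eta+\xi|\xi|\big),$$

although $F''(0)$ does not exist.

**Example 3.4 (homogeneous terms).** Let $F=F_0+A\circ\Psi$, where $F_0$ and $\Psi$ are of class $C^4$ and $\Psi(x^*)=0$. Let $A$ be positively homogeneous of degree two with a Lipschitz derivative. A typical case is $A(u)=\|u\|u$ on a Hilbert space. *Then (1) has order four.*

Indeed, write $\Psi(x^*+tv)=tc$ with $c=\alpha+t\beta+O(t^2)$. Then $\Psi'(x^*+tv)v=c+t\beta+O(t^2)$. By homogeneity and Euler's identity $A'(c)c=2A(c)$,

$$(A\circ\Psi)'(x^*+tv)=tA'(\alpha)\Psi'(x^*)+O(t^2),$$

$$(A\circ\Psi)'(x^*+tv)v=2tA(c)+t^2A'(c)\beta+O(t^3)=2tA(\alpha)+3t^2A'(\alpha)\beta+O(t^3).$$

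Thus (11) holds.
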